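\documentclass[11pt]{amsart}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\def\P{{\bf P}}
\def\E{{\bf E}}
\def\Z{{\mathbb Z}}
\def\M{{\mathcal M}}
\def\eps{{\varepsilon}}
\def\n{{\vec{n}}}
\def\mm{{\mathfrak m}}

\newtheorem{defi}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\title[What the first visits tell]{Random walks in random environment:\\
What the first visits tell}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract}: {\small Consider a nearest-neighbour random walk in an iid
random environment on $\Z^d$, $d\geq2$, whose transition probabilities have a
finite negative moment of some order. Erase from a single trajectory every
return to a site already visited, and erase the clock. We prove that what is
left, the list of sites in their order of discovery, almost surely determines
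the law of the environment, and we construct a strongly consistent estimator.
No assumption of recurrence, transience or ballisticity is made.}

\bigskip
\section{Introduction}

A walker moves in an iid random environment on $\Z^d$ and sends you a message
only when it reaches a site where it has never been. The message names the
site and carries no date. Can you recover the law of the environment from the
sequence of messages? In other words, does the way the range grows tell how the
walker behaves inside it?

If the whole trajectory is available, the answer is given by Adelman and
Enriquez \cite{AE}. Their procedure sorts sites according to the moves already
made from them, and it reads the moments of order $k$ of the environment from
the $k$-th departures. The estimators later developed on $\Z$, for instance by
Comets, Falconnet, Loukianov, Loukianova and Matias \cite{CFLLM} and by Diel and
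Lerasle \cite{DL}, also count repeated crossings. Gantert and Nagel \cite{GN} and
Jalowy and L\"owe \cite{JL} hide the position of the walker, but have it report
the local environment at every step. Recovering a fixed Markov chain from exit
distributions is the subject of diffuse tomography; see Gr\"unbaum \cite{G} and
de la Pe\~na, Gzyl and McDonald \cite{PGM}. There one chain is run many times,
whereas we have one run of a random chain.

In our problem, the observations used in \cite{AE} for the higher moments are
exactly the ones that have been erased. Even when two consecutive messages name
neighbouring sites, an arbitrarily long excursion may have taken place between
them. The probability of a sequence of messages is the expectation of a rational
function of the environment, and it involves infinitely many moments at once.

We show that the law of the environment can nevertheless be recovered
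(Theorem~1). The result holds for nearest-neighbour walks in every dimension
$d\geq2$, provided that the transition probabilities have some finite negative
moment. This covers all uniformly elliptic laws and all Dirichlet laws. Nothing
needs to be known about the long-time behaviour of the walk. The statement is
false for $d=1$ (remark 5.1).

The idea is to let the walk build a measuring device. From time to time it
traces a long corridor in fresh territory and then extends it alternately at its
two ends. Each extension certifies one crossing. If a small tree is open on the
side of the corridor, the probability of a crossing is multiplied by
$(1-\zeta r)^{-1}$, where $r$ depends only on the tree and $\zeta$ only on the
rest. The crossings bias $\zeta$ in an unknown way. But if we fix their total
number and vary the stages at which the sites of the tree are opened, we obtain
many mixed moments under one and the same bias. Cross-ratios then eliminate
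$\zeta$ (Propositions 2 and 3). This gives the joint law of the probabilities of
the two-step round trips from a site. That law leaves an ambiguity, of which time
reversal is an example, and long straight runs remove it (Proposition 4).

The list of newly visited sites, and the use of prescribed paths in fresh
territory, appear in the proof of Proposition 3 of \cite{AE}.

\section{Framework and notations}

Throughout, $d\geq2$ and $U:=\{\pm e_1,\dots,\pm e_d\}$. For a vector $x$ and a
multi-index $\n$ we write $x^{\n}:=\prod_j x_j^{n_j}$ and $|\n|:=\sum_jn_j$.
Spaces of probability measures carry the weak topology.

\subsection{Random walks in random environment}

Let $\mathcal P$ be the simplex of probability vectors $p=(p_e)_{e\in U}$. The
environment is a family $\nu(x)=(\nu(x,e))_{e\in U}$, $x\in\Z^d$, of iid random
elements of $\mathcal P$ with law $\mu$, and $\nu_e:=\nu(0,e)$. Given $\nu$, the
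walk $X$ is the Markov chain started at $0$ that jumps from $x$ to $x+e$ with
probability $\nu(x,e)$. This conditional law is called quenched. We write
$\P^\mu$ for the joint law of $\nu$ and $X$, and $\E$ for expectation.

We work in the class
$$\M:=\Big\{\mu\ \Big|\ \int(\min_e p_e)^{-\delta}\,\mu(dp)<\infty
\ \text{ for some }\delta>0\Big\}.$$
By dominated convergence, $\M$ is the increasing union of the sets
$$\M_k:=\Big\{\mu\ \Big|\ \int(\min_e p_e)^{-1/k}\,\mu(dp)\leq2\Big\},
\qquad k\geq1.$$
These sets are compact, the integrand being lower semicontinuous on
$\mathcal P$. If $\mu\in\M$, all transition probabilities are almost surely
positive, so the walk visits infinitely many sites.

\subsection{First visits}

\begin{defi}
The {\rm list of first visits} $(g_n)_{n\geq1}$ is defined as follows: $g_1=0$,
and $g_{n+1}$ is the first site visited by $X$ outside $\{g_1,\dots,g_n\}$.
\end{defi}

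The list tells where the walk first leaves any finite set containing $0$: it does
so at the first term of the list that is not in the set.

\subsection{Probes}

Fix a direction $\ell\in U$, and call $x\cdot\ell$ the level of the site $x$.

\begin{defi}
A {\rm probe} $\xi$ in direction $\ell$ consists of an integer $M\geq1$, finite
sets $C_0\subset\dots\subset C_{M-1}\subset\Z^d$ and sites $y_0=0,y_1,\dots,y_M$
such that $y_t\in C_t$ and $y_{t+1}\notin C_t$ for $0\leq t<M$, and such that all
sites of $C_{M-1}\cup\{y_M\}$ other than $0$ have level at least $1$. Its
{\rm height} $h(\xi)$ is one more than the largest of these levels.
\end{defi}

For $b\in[0,1]$, modify the quenched chain at the origin as follows. Whenever it
chooses the jump from $0$ to $-\ell$, it stays at $0$ with probability $b$ and is
killed otherwise. For $x\in C$ and $y\notin C$, let $H^b_C(x,y)$ be the
probability that this chain, started at $x$, first leaves the finite set $C$ at
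$y$. When $0\notin C$ we drop the superscript. The number $b$ will summarize the
territory explored in the past.

\begin{defi}
If $\mu\in\M$ and $\beta$ is a probability measure on $[0,1]$, the
{\rm response} of $(\mu,\beta)$ in direction $\ell$ is the function on probes
$$F_{\mu,\beta}(\xi):=\int\E\Big[\prod_{t=0}^{M-1}H^b_{C_t}(y_t,y_{t+1})\Big]
\,\beta(db).$$
\end{defi}

Enumerate the probes in direction $\ell$ as $\xi_1,\xi_2,\dots$, and put
$$\|F\|:=\sum_{k\geq1}2^{-k}\,h(\xi_k)^{-1}\,|F(\xi_k)|.$$
The quantity $H^b_C(x,y)$ is bounded by $1$. Where all transition probabilities
are positive it solves a nonsingular finite linear system, so it is continuous
there in $(b,\nu)$. Hence $(\mu,\beta)\mapsto F_{\mu,\beta}$, with $\mu\in\M$, is
continuous for $\|\cdot\|$.

\section{Tools}

\subsection{Frequencies of probes}

Fix $\ell$. For $i\geq1$, let $\sigma_i$ be the hitting time of level $i$. If it
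is finite, let $z_i:=X_{\sigma_i}$ and let $O_i$ be the set of sites visited
before time $\sigma_i$. Put $I_i(\xi):=1$ if $\sigma_i<\infty$ and, for every
$t<M$, the walk first leaves $O_i\cup(z_i+C_t)$ at $z_i+y_{t+1}$. Otherwise put
$I_i(\xi):=0$. Let
$$\widehat F_N(\xi):=\frac1N\sum_{1\leq i\leq N-h(\xi)}I_i(\xi).$$
On $\{\sigma_N<\infty\}$, the function $\widehat F_N$ depends only on the list of
first visits up to the term $z_N$.

\begin{prop}
Let $\mu\in\M$. Almost surely, for all large $N$ such that $\sigma_N<\infty$,
there is a probability measure $\beta_N$ on $[0,1]$ with
$\|\widehat F_N-F_{\mu,\beta_N}\|\leq N^{-1/5}$.
\end{prop}

\begin{proof}
Let $\mathcal G_i$ be generated by the walk stopped at $\sigma_i$ and by the
environment at levels less than $i$. The quenched probability of a path stopped
on first reaching level $i$ involves only these levels. So, on
$\{\sigma_i<\infty\}$ and given $\mathcal G_i$, the environment at the other
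levels is still iid with law $\mu$.

The only edge between $O_i$ and $z_i+C_t$ joins $z_i-\ell$ to $z_i$. Let $b_i$ be
the quenched probability that the walk started at $z_i-\ell$ leaves $O_i$ at
$z_i$. It is $\mathcal G_i$-measurable. Any other exit from $O_i$ leads to a site
of level at most $i$ different from $z_i$, and makes the probe fail. By the strong
Markov property of the quenched walk,
$$\E[I_i(\xi)\,|\,\mathcal G_i]=1_{\sigma_i<\infty}\,F_{\mu,\delta_{b_i}}(\xi).$$

The variable $\Delta_i(\xi):=I_i(\xi)-\E[I_i(\xi)\,|\,\mathcal G_i]$ is
$\mathcal G_{i+h(\xi)}$-measurable. Splitting the indices modulo $h(\xi)$, we
write $\sum_{i\leq N}\Delta_i(\xi)$ as a sum of $h(\xi)$ martingales with
increments bounded by $1$. By Azuma's inequality, its $L^4$ norm is at most a
universal constant times $h(\xi)\sqrt N$. Therefore
$$R_N:=\frac1N+\frac1N\Big\|\sum_{i\leq N}\Delta_i\Big\|$$
has $L^4$ norm $O(N^{-1/2})$, and $\P^\mu(R_N>N^{-1/5})=O(N^{-6/5})$. On
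$\{\sigma_N<\infty\}$, the measure $\beta_N:=N^{-1}\sum_{i\leq N}\delta_{b_i}$
satisfies $\|\widehat F_N-F_{\mu,\beta_N}\|\leq R_N$. The Borel--Cantelli lemma
concludes the proof.
\end{proof}

We shall not need to know whether $\beta_N$ converges.

\subsection{Removing an unknown homography}

Let $m\geq3$. For a vector $r$ with $0<r_1<\dots<r_m$, define
$$Z(r):=(Z_j(r))_{3\leq j\leq m},\qquad
Z_j(r):=\frac{1/r_1-1/r_2}{1/r_1-1/r_j}.$$
If moreover $r_m<1$ and $\zeta\in[0,1]$, define $D(\zeta,r)$ by
$$D_j(\zeta,r):=\frac{\zeta r_j}{1-\zeta r_j}.$$
The map $Z$ is invariant under scaling. Also $Z(D(\zeta,r))=Z(r)$ for $\zeta>0$,
because $1/D_j=1/(\zeta r_j)-1$.

In the next statement the law of $\zeta$ may change with the number of moments
available, and it may collapse to $0$.

\begin{prop}
Let $r$ be a random vector such that $0<r_1<\dots<r_m<1$ and $Z(r)$ is
independent of $r_1$. Let $r'$ have the same properties. Suppose that there is
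$K\geq1$ such that, for every $M\geq2$, there are $[0,1]$-valued random variables
$\zeta_M$ and $\zeta'_M$, independent of $r$ and $r'$ respectively, for which
$D:=D(\zeta_M,r)$ and $D':=D(\zeta'_M,r')$ satisfy:

\smallskip
\noindent{\rm(a)}\quad $\E[D^{\n}]=\E[(D')^{\n}]$ whenever $|\n|<M$;

\noindent{\rm(b)}\quad $\E[(1+D_m)^M]\leq K^M$ and $\E[(1+D'_m)^M]\leq K^M$;

\noindent{\rm(c)}\quad $\E[D_m]\geq K^{-M}$.

\smallskip
\noindent Then $Z(r)$ and $Z(r')$ have the same law.
\end{prop}

\begin{proof}
For $1\leq k<M$, put $a_k=a_k(M):=\E[D_m^k]=\E[(D'_m)^k]$. By (c) and Jensen's
inequality, $a_k\geq K^{-kM}$. We distinguish two cases.

\smallskip
\noindent{\it First case: for every $k\geq1$, $a_{k+1}/a_k\to0$ as
$M\to\infty$.}
Let $|\n|=k\geq1$. Since $\zeta_Mr_j=D_j/(1+D_j)$, we have
$$0\leq D^{\n}-\zeta_M^k\,r^{\n}\leq kD_m^{k+1}.$$
Hence $\E[\zeta_M^k]\,\E[r^{\n}]=\E[D^{\n}]+o(a_k)$. In particular,
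$\E[\zeta_M^k]\,\E[r_m^k]=a_k(1+o(1))$. It follows that $\E[D^{\n}]/a_k$ tends to
$\E[r^{\n}]/\E[r_m^k]$. The same holds with primes, so (a) gives
$$\E[r^{\n}]\,\E[(r'_m)^k]=\E[(r')^{\n}]\,\E[r_m^k].$$
Take $r$ and $r'$ independent. The bounded vectors $r'_m\,r$ and $r_m\,r'$ then
have the same moments, hence the same law. Applying $Z$ gives the result.

\smallskip
\noindent{\it Second case: for some $k\geq1$ and $\eta>0$, we have
$a_{k+1}\geq\eta a_k$ along a subsequence.}
We work along this subsequence and refine it when needed. Let $\Lambda_M$ be the
law of $D$ under the probability measure with density $D_m^k/a_k$, and define
$\Lambda'_M$ likewise. By (b),
$\int(1+x_m)^{M-k}\,d\Lambda_M\leq K^{(k+1)M}$. So, for $q\geq1$ and
$M\geq\max(2k,k+q)$,
$$\int(1+x_m)^q\,d\Lambda_M\leq K^{2(k+1)q},$$
and the same holds for $\Lambda'_M$. We may thus assume that $\Lambda_M$ and
$\Lambda'_M$ converge, with all their moments, to compactly supported laws. By (a)
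the two limits coincide. Call the limit $\Lambda$. Since
$\int x_m\,d\Lambda\geq\eta$, the Radon measure
$$\widetilde\Lambda(dx):=x_m^{-k}\,\Lambda(dx)\quad\text{on}\quad
\Omega:=\{x\in[0,\infty)^m\,|\,x_m>0\}$$
is not zero.

Let $\tau_M$ be the law of $\zeta_M$, restricted to $(0,1]$ and divided by $a_k$.
As $D_m\geq\zeta_Mr_m$, we have $\tau_M([\eps,1])\leq\eps^{-k}/\E[r_m^k]$ for every
$\eps>0$. We may therefore assume that $\tau_M$ converges vaguely on $(0,1]$ to a
measure $\tau$. Let $\varphi$ be continuous with compact support in $\Omega$. The
function $\zeta\mapsto\E[\varphi(D(\zeta,r))]$ is continuous on $[0,1]$. It
vanishes near $0$, because $D_m(\zeta,r)\leq\zeta/(1-\zeta)$. Consequently
$$\int\varphi\,d\widetilde\Lambda
=\lim_M\frac{\E[\varphi(D)]}{a_k}
=\int\E[\varphi(D(\zeta,r))]\,\tau(d\zeta).$$
So $\widetilde\Lambda$ is the image of $\tau\otimes{\rm law}(r)$ under the map
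$(\zeta,r)\mapsto D(\zeta,r)$. In the same way, it is the image of
$\tau'\otimes{\rm law}(r')$ for some measure $\tau'$ on $(0,1]$.

In particular, $\widetilde\Lambda$ is carried by $\{0<x_1<\dots<x_m\}$. For small
$\eps>0$, the set $\{x_1\geq\eps\}$ thus has positive and finite
$\widetilde\Lambda$-measure. Restrict $\widetilde\Lambda$ to this set and
normalize it. Recall that $D_1$ depends only on $(\zeta,r_1)$, that $Z(D)=Z(r)$,
and that $Z(r)$ is independent of $r_1$. Under the normalized measure, $Z$
therefore has the law of $Z(r)$. For the same reason it has the law of $Z(r')$.
\end{proof}

\section{What the first visits tell}

In sections 4.1 and 4.2 we consider $\mu,\mu'\in\M$ and probability measures
$\beta,\beta'$ on $[0,1]$ such that, in some direction $\ell$,
\begin{equation}\label{same}
F_{\mu,\beta}=F_{\mu',\beta'}=:F.
\end{equation}
After a symmetry of the lattice we may assume that $\ell=e_2$. We regard $b$ as a
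random variable independent of the environment. We write $\P,\E$ when $(\nu,b)$
is governed by $(\mu,\beta)$, and $\P',\E'$ when it is governed by
$(\mu',\beta')$.

\subsection{Determining the law of the round trips}

For a site $x$ and $e\in U$, let
$$s_e(x):=\nu(x,e)\,\nu(x+e,-e)$$
be the quenched probability of the round trip $x\to x+e\to x$.

We first express these numbers through return probabilities in a small tree. Let
$m:=2d+2$. Put $x_j:=je_2$ for $j=1,2,3$, and let $x_4,\dots,x_m$ be the
neighbours of $x_3$ other than $x_2$. Define
$$B_j:=\{x_1,\dots,x_j\},\qquad B:=B_m,\qquad r_j:=H_{B_j}(x_1,0),$$
with $B_0:=\emptyset$ and $r_0:=0$. Then $0<r_1<\dots<r_m<1$. Write $s_e$ for
$s_e(x_3)$ and $s_*$ for $s_{e_2}(x_1)$, and let
$S_j:=\sum_{4\leq i\leq j}s_{x_i-x_3}$, so that $S_3=0$. Summing over excursions
gives
$$r_1=\nu(x_1,-e_2),\qquad r_2=\frac{r_1}{1-s_*},\qquad
r_j=\cfrac{r_1}{1-\cfrac{s_*}{1-\cfrac{s_{-e_2}}{1-S_j}}}\quad(j\geq3).$$
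For $r=(r_1,\dots,r_m)$ we obtain
\begin{equation}\label{cross}
Z_j(r)=1-\frac{s_{-e_2}}{1-S_j}\qquad(3\leq j\leq m).
\end{equation}
Thus $Z(r)$ and $(s_e)_{e\in U}$ are functions of one another. They do not involve
$\nu(x_1)$, so they are independent of $r_1$.

\begin{prop}
If \eqref{same} holds, then $(s_e)_{e\in U}$ has the same law under $\mu$ and
under $\mu'$.
\end{prop}

\begin{proof}
By \eqref{cross}, it suffices to check the hypotheses of Proposition 2 for the
laws of $r$ under $\mu$ and $\mu'$. Fix $M\geq2$. We use an integer $L\geq M+2$,
which will tend to infinity. The constants $K_0$ and $K_1$ below depend only on
$\mu$.

\smallskip
\noindent{\it Step 1: the corridor.}
Write $[i]:=ie_1+e_2$ for $i\in\Z$. Let $y_0:=0$ and, for $k\geq1$,
$$y_{2k-1}:=[5L+k],\qquad y_{2k}:=[-L-k].$$
For $0\leq t<M$, put
$$A_t:=\{0\}\cup\{[i]\,|-L\leq i\leq5L\}\cup\{y_1,\dots,y_t\}.$$
We call the $L$ sites $[4],[8],\dots,[4L]$ \emph{slots}. We call the segments
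$\{[-L],\dots,[-1]\}$ and $\{[4L+1],\dots,[5L]\}$ \emph{buffers}. The trees $u+B$,
where $u$ is a slot, are disjoint and not adjacent to one another. The only edge
between $u+B$ and $A_t$ joins $u+x_1$ to $u$. For a set $J$ of slots, let
$$A_t^J:=A_t\cup(J+B),\qquad W_J:=\prod_{t<M}H^b_{A_t^J}(y_t,y_{t+1}),\qquad
w_J:=\E[W_J].$$
The sets $A_t^J$ and the sites $y_t$ form a probe, so also $w_J=\E'[W_J]$. Note
that $w_\emptyset\leq w_J\leq1$.

Choose $\kappa\in(0,1)$ with $\mu(\min_ep_e\geq\kappa)\geq1/2$. The set $A_{M-1}$
has at most $7L$ sites. Keeping only the self-avoiding path from each $y_t$ to
$y_{t+1}$, we get
$$w_\emptyset\geq2^{-7L}\kappa^{7LM}\geq e^{-K_0LM},\qquad
K_0:=7\log(2/\kappa).$$
From now on, $J$ is a set of slots that maximizes $e^{-4K_0M|J|}\,w_J$. Comparing
$J$ with $\emptyset$ and with $J\cup\{u\}$ gives
\begin{equation}\label{max}
|J|\leq L/4,\qquad w_{J\cup\{u\}}\leq e^{4K_0M}w_J
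\quad\text{for every slot }u\notin J.
\end{equation}
Let $\pi$ and $\pi'$ be the probability measures with density $W_J/w_J$ with
respect to $\P$ and $\P'$. This density is at most $e^{K_0LM}$.

\smallskip
\noindent{\it Step 2: choice of a slot.}
Let $\Gamma$ be the event that each buffer contains at least $L/2$ sites $x$ with
$\nu(x,-e_2)\geq\eps$. We have
$\P(\Gamma^c)\leq2\cdot2^L\mu(p_{-e_2}<\eps)^{L/2}$, and similarly for $\P'$. So we
can choose $\eps\in(0,1)$, depending on $M$ but not on $L$, such that
\begin{equation}\label{gamma}
\P(\Gamma^c)\leq2e^{-2K_0LM},\qquad\P'(\Gamma^c)\leq2e^{-2K_0LM}.
\end{equation}

Let $\Gamma_1$ be the event that at most $L/4$ slots $u$ have
$\nu(u,e_2)<e^{-K_1M}$. Take $\delta>0$ with $\E[\nu_{e_2}^{-\delta}]<\infty$. By
Markov's inequality, if $K_1$ is large enough (independently of $L$ and $M$), then
$$\P(\Gamma_1^c)\leq2^L\big(\E[\nu_{e_2}^{-\delta}]\,e^{-\delta K_1M}\big)^{L/4}
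\leq e^{-2K_0LM}.$$
Hence $\pi(\Gamma\cap\Gamma_1)\geq1-3e^{-K_0LM}$. On $\Gamma_1$, at least $L/2$
slots $u$ lie outside $J$ and have $\nu(u,e_2)\geq e^{-K_1M}$. Averaging over the
slots, we find, for large $L$, a slot $u\notin J$ such that
\begin{equation}\label{signal}
\pi\big(\Gamma\cap\{\nu(u,e_2)\geq e^{-K_1M}\}\big)\geq1/3.
\end{equation}
We use the same $J$ and the same $u$ for both laws.

\smallskip
\noindent{\it Step 3: opening the tree.}
Let $r$ now be computed in the tree $u+B$, and put
$$\zeta^{(t)}:=H^b_{A_t^J}(u,u+x_1).$$
Under $\P$ and under $\P'$, the vector $r$ is independent of
$(W_J,1_\Gamma,(\zeta^{(t)})_{t<M})$. Every crossing from $y_t$ to $y_{t+1}$ goes
through $u$, and it cannot enter $u+B$ before visiting $u$. Summing over the
number of excursions into $u+B_j$, we get
\begin{equation}\label{factor}
H^b_{A_t^J\cup(u+B_j)}(y_t,y_{t+1})
=\frac{H^b_{A_t^J}(y_t,y_{t+1})}{1-\zeta^{(t)}r_j}\qquad(0\leq j\leq m).
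\end{equation}

On $\Gamma$, the number $\zeta^{(t)}$ hardly depends on $t$. Indeed, a path counted
in $\zeta^{(t)}$ but not in $\zeta^{(0)}$ first leaves $A_0^J$ at $y_1$ or $y_2$.
This has probability at most $1-\zeta^{(0)}$. The path must then cross a whole
buffer without making the step $-e_2$ there. On $\Gamma$, this has probability at
most $\eta_L:=(1-\eps)^{L/2}$. So
$\zeta^{(0)}\leq\zeta^{(t)}\leq\zeta^{(0)}+\eta_L(1-\zeta^{(0)})$, and consequently
\begin{equation}\label{stable}
(1-\eta_L)(1-\zeta^{(0)}r_j)\leq1-\zeta^{(t)}r_j\leq1-\zeta^{(0)}r_j
\qquad\text{on }\Gamma.
\end{equation}

Let $\n=(n_1,\dots,n_m)$ satisfy $|\n|\leq M$. Let $j(0)\leq\dots\leq j(M-1)$ be
the sequence that takes each value $j\geq1$ exactly $n_j$ times and is otherwise
$0$. The sets $C_t:=A_t^J\cup(u+B_{j(t)})$ increase with $t$. With the sites $y_t$
they form a probe $\xi_{\n}$. Let $\lambda_L$ be the image under $\zeta^{(0)}$ of
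the restriction of $\pi$ to $\Gamma$, and put
$$\Psi_L(\n):=\int\E\Big[\prod_{j=1}^m(1-\zeta r_j)^{-n_j}\Big]\lambda_L(d\zeta).$$
We evaluate $F(\xi_{\n})$ using \eqref{factor} and \eqref{stable} on $\Gamma$. The
contribution of $\Gamma^c$ is at most $\P(\Gamma^c)$, because the integrand is a
product of probabilities. With \eqref{gamma}, this gives
\begin{equation}\label{sandwich}
\Psi_L(\n)\leq\frac{F(\xi_{\n})}{w_J}\leq
(1-\eta_L)^{-M}\,\Psi_L(\n)+2e^{-K_0LM}.
\end{equation}
Define $\lambda'_L$ and $\Psi'_L$ in the same way from $\pi'$ and $\E'$. They
satisfy \eqref{sandwich} with the same middle term.

For $\n=(0,\dots,0,M)$ we have $F(\xi_{\n})=w_{J\cup\{u\}}$. This multi-index
maximizes $\Psi_L$ and $\Psi'_L$. So \eqref{max} yields
\begin{equation}\label{bound}
\Psi_L(\n)\leq e^{4K_0M},\qquad\Psi'_L(\n)\leq e^{4K_0M}\qquad(|\n|\leq M).
\end{equation}

\smallskip
\noindent{\it Step 4: the limit $L\to\infty$.}
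By \eqref{sandwich} and \eqref{bound}, $\Psi_L(\n)-\Psi'_L(\n)\to0$. The masses of
$\lambda_L$ and $\lambda'_L$ tend to $1$. Along a subsequence, these measures
therefore converge to the laws of two $[0,1]$-valued variables $\zeta_M$ and
$\zeta'_M$, which we take independent of $r$.

The integrand of $\Psi_L(\n)$ equals $\prod_j(1+D_j(\zeta,r))^{n_j}$, and it is
continuous on $[0,1]\times(0,1)^m$. If $|\n|<M$, then \eqref{bound} shows that it
is bounded in $L^{M/(M-1)}$, uniformly in $L$. We can then pass to the limit in
$\Psi_L(\n)$ and $\Psi'_L(\n)$. These integrands span the polynomials of degree
less than $M$ in $D$, so condition (a) holds. By Fatou's lemma and \eqref{bound},
both expectations in (b) are at most $e^{4K_0M}$. Finally
$\zeta^{(0)}\geq\nu(u,e_2)$, so \eqref{signal} gives
$$\E[D_m(\zeta_M,r)]\geq\E[\zeta_M]\,\E[r_1]\geq
\tfrac13\,e^{-K_1M}\,\E[\nu_{-e_2}].$$
Thus (b) and (c) hold with a constant $K$ that does not depend on $M$.
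\end{proof}

The round trips alone do not determine $\mu$.

\medskip
\noindent{\sc Example.}\ Let $\mu$ be the Dirichlet law with weights
$(\alpha_e)_{e\in U}$ of sum $\alpha$. Writing $(a)_k=a(a+1)\cdots(a+k-1)$, we have
$$\E\Big[\prod_es_e^{n_e}\Big]=\frac1{(\alpha)_{|\n|}}
\prod_e\frac{(\alpha_e)_{n_e}(\alpha_{-e})_{n_e}}{(\alpha)_{n_e}}.$$
This does not change when $\alpha_e$ and $\alpha_{-e}$ are exchanged. The symmetry
reflects the time-reversal property of Dirichlet environments used by Sabot
\cite{S}.

\subsection{The law of the environment}

We now remove the remaining ambiguity. We shall use the relation between moments
that comes from $\sum_e\nu_e=1$. Poudevigne-Auboiron \cite{P} uses it in a similar
way to characterize Dirichlet environments by time reversal.

\begin{prop}
If \eqref{same} holds, then $\mu=\mu'$.
\end{prop}

\begin{proof}
For $\n\in\Z_+^U$, let $\mm(\n):=\E[\prod_e\nu_e^{n_e}]$, and define $\mm'$
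likewise. Since $\E[\prod_es_e^{n_e}]=\mm(\n)\prod_e\E[\nu_{-e}^{n_e}]$,
Proposition 3 gives
\begin{equation}\label{gauge}
\mm'(\n)=\mm(\n)\prod_ec_e(n_e),\qquad
c_e(k):=\E[\nu_{-e}^k]\,/\,\E'[\nu_{-e}^k].
\end{equation}
Let $1_e$ be the unit multi-index at $e$. Taking $\n=k1_e$ shows that
$c_e(k)c_{-e}(k)=1$. Put $\theta_e(k):=c_e(k+1)/c_e(k)$, so that
$\theta_{-e}=1/\theta_e$. We have $\sum_e\mm(\n+1_e)=\mm(\n)$, and the same for
$\mm'$. Together with \eqref{gauge}, this gives
\begin{equation}\label{balance}
\sum_e\mm(\n+1_e)\,(\theta_e(n_e)-1)=0\qquad\text{for all }\n.
\end{equation}

Suppose that $\mu\neq\mu'$. Moments determine a law on $\mathcal P$, so some
$\theta_e(k)$ differs from $1$, and hence some $\theta_e(k)$ is less than $1$. If
every function $\theta_e$ took a value at most $1$, we could choose $\n$ so that
all terms of \eqref{balance} are nonpositive and one is negative. So there is a
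direction $e$ such that
$$\theta_e(k)>1\qquad\text{for all }k\geq0.$$
Exchanging the roles of the two laws replaces $e$ by $-e$. We may therefore assume
that $e\neq-e_2$.

Put $v_j:=e_2+(j-1)e$, and choose $f\in U$ orthogonal to $e$ with $f\neq-e_2$. Let
$$T_n:=\E[H_{\{v_1,\dots,v_n\}}(v_1,v_{n+1})],\qquad\rho:=\E[\nu_e],$$
and define $T'_n$ with $\E'$. Forcing the first steps to be straight gives
$T_n\geq\rho^n$, and $T_n\geq\rho^jT_{n-j}$ for $j<n$. We prove two incompatible
estimates on $T'_n/T_n$.

\smallskip
\noindent{\it The ratio grows exponentially.}
Consider a path contributing to $T_n$. Let $k_j$ be its number of steps from
$v_{j+1}$ to $v_j$, with $k_0=k_n=0$. From $v_j$ it makes $k_j+1$ steps $e$ and
$k_{j-1}$ steps $-e$. By \eqref{gauge}, the ratio of its averaged probabilities
under $\mu'$ and $\mu$ is
$$\prod_{j=1}^nc_e(k_j+1)\,c_{-e}(k_{j-1})=\prod_{j=1}^n\theta_e(k_j).$$
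If $k_j>R$, then none of the first $R$ moves from $v_j$ is $f$. Generate the walk
by attaching to each site the sequence of its successive moves. These sequences are
independent from site to site. So the paths with $k_j>R$ for at least $n/2$
indices $j$ contribute to $T_n$ at most
$$2^n\,\E[(1-\nu_f)^R]^{n/2}.$$
For a large $R$ that does not depend on $n$, this is at most
$\rho^n/2\leq T_n/2$. Summing over the other paths, we obtain
\begin{equation}\label{growth}
T'_n\geq\tfrac12\,\big(\min_{k\leq R}\theta_e(k)\big)^{n/2}\,T_n.
\end{equation}

\smallskip
\noindent{\it The ratio does not grow exponentially.}
Let $\xi^n$ be the probe with $M=1$, $C_0=\{0,v_1,\dots,v_n\}$ and $y_1=v_{n+1}$.
Computing its response with $(\mu',\beta')$ gives
$F(\xi^n)\geq\E'[\nu_{e_2}]\,T'_n$.

Now compute it with $(\mu,\beta)$. Fix $\gamma\in(0,1)$, choose $\eps>0$ with
$\mu(p_f<\eps)^\gamma\leq\rho$, and take $n$ so large that
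$q:=\lceil\gamma n\rceil<n$. Outside an event of probability at most
$\rho^n\leq T_n$, there is $j\leq q$ with $\nu(v_j,f)\geq\eps$. Since
$v_j+f\notin C_0$, the expected number of visits to this $v_j$ before leaving $C_0$
is at most $1/\eps$. Decomposing at the last such visit, we get
$$H^b_{C_0}(0,v_{n+1})\leq\eps^{-1}H_{\{v_{j+1},\dots,v_n\}}(v_{j+1},v_{n+1}).$$
Therefore
$$F(\xi^n)\leq T_n+\eps^{-1}\sum_{j=1}^qT_{n-j}
\leq(1+q\,\eps^{-1}\rho^{-q})\,T_n.$$
It follows that $\limsup_n n^{-1}\log(T'_n/T_n)\leq\gamma\log(1/\rho)$. Since
$\gamma$ is arbitrary, this contradicts \eqref{growth}.
\end{proof}

\subsection{A consistent estimator}

We can now prove the main result.

\begin{theo}
Let $d\geq2$. There are maps $\Phi_n:(\Z^d)^n\to\M$, depending only on $d$ and
$n$, with the following property. For every $\mu\in\M$, the list of first visits of
the nearest-neighbour walk in the iid environment of law $\mu$ satisfies
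$$\Phi_n(g_1,\dots,g_n)\longrightarrow\mu\qquad
\text{weakly, }\P^\mu\text{-almost surely.}$$
\end{theo}

\begin{proof}
For each $k$, fix a dense sequence in the compact set of pairs
$(\tilde\mu,\tilde\beta)$ with $\tilde\mu\in\M_k$. Given $g_1,\dots,g_n$ with
$n\geq2$, let $N:=\max_{i\leq n}|g_i|_\infty$. Let $\ell$ be the first direction,
in some fixed order, in which level $N$ has been reached. The function
$\widehat F_N$ in direction $\ell$ is determined by $g_1,\dots,g_n$. Take the least
$k$ for which the $k$-th sequence contains a pair with
$$\|\widehat F_N-F_{\tilde\mu,\tilde\beta}\|<2N^{-1/5}.$$
Let $(\mu_n,\tilde\beta_n)$ be the first such pair in that sequence, and set
$\Phi_n:=\mu_n$. In all cases not covered by this rule, let $\Phi_n$ be a fixed
element of $\M$.

Suppose that $\mu\in\M_{k_0}$. Almost surely $N\to\infty$, and the conclusion of
Proposition 1 holds in all $2d$ directions. By density and continuity, for large
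$n$ the rule selects some $k\leq k_0$. Thus $\mu_n\in\M_{k_0}$ and
$$\|F_{\mu_n,\tilde\beta_n}-F_{\mu,\beta_N}\|\leq3N^{-1/5}.$$
Every subsequence has a further subsequence along which $\ell$ is constant and
$\mu_n$, $\tilde\beta_n$, $\beta_N$ converge, say to $\mu'\in\M_{k_0}$, $\beta'$,
$\beta$. By continuity $F_{\mu',\beta'}=F_{\mu,\beta}$, so $\mu'=\mu$ by
Proposition 4. Hence $\mu_n\to\mu$.
\end{proof}

\begin{cor}
If $d\geq2$, distinct laws in $\M$ give mutually singular laws to the list of first
visits. Within the class $\M$, a single list almost surely determines the law
$\P^\mu$ of the environment and of the complete trajectory.
\end{cor}

\section{Remarks}

\subsection{Dimension one}
Theorem 1 fails on $\Z$. Under any elliptic law for which the walk is transient to
the right, the list is $(0,1,2,\dots)$ with positive probability. No two such laws
can therefore be told apart almost surely. The proof above needs a site with three
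branches: two that certify the crossings and one that is measured. We do not know
what the list determines for a recurrent walk on $\Z$.

\subsection{The role of the order}
The unordered set $\{g_1,g_2,\dots\}$ does not determine $\mu$ in the generality of
Theorem 1. For instance, it equals $\Z^2$ for every symmetric elliptic walk in a
constant environment on $\Z^2$. We leave open whether this set determines $\mu$ when
$d\geq2$ and the walk is transient. Our argument relies on the order in step 3 of the
proof of Proposition 3, where different crossings see different parts of the same
tree.

\subsection{The moment assumption}
The negative moment is used twice. It gives the estimate on $\Gamma_1$, and hence
condition (c) of Proposition 2. It also makes $\M$ a countable union of compact
sets. Everywhere else, positivity of the transition probabilities is enough. We do
not know whether positivity alone suffices for Theorem 1.

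\subsection{Rates}
Proposition 1 is quantitative, but the passage from the response to $\mu$ rests on
compactness. The proof gives no rate of convergence for $\Phi_n$.

\end{document}
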